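# The Lipschitz constant in the sample complexity of ERMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmon, Livni and Yehudayoff bounded the number of samples after which every empirical risk minimizer (ERM) generalizes in stochastic convex optimization. Their bound depends on the range $c$ of the losses and on their Lipschitz constant $L$, which can be much larger. We ask:

> *when the losses are bounded, how much does their steepness cost an ERM?*

On the Euclidean ball their bound is $O(\frac{cd}{\varepsilon}\ln\frac L\varepsilon+\frac{L^2}{\varepsilon^2})$. We show that the truth is $\Theta(\frac{cd}{\varepsilon}\ln\frac{2L}c+\frac{c^2}{\varepsilon^2})$.

For every norm, we determine the first term up to a universal constant. It is governed by the number of Macbeath regions needed to cover the unit ball, and the lower bound holds even when the empirical minimizer is unique. In the second term, $L^2$ can always be lowered to $Lc$, and a norm within a factor two of the Euclidean norm shows that $Lc$ is needed. We obtain the optimal form of their general theorem, and tight bounds for all $\ell_p$ norms.

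## 1. Introduction

In stochastic convex optimization, a learner observes $n$ independent convex losses and tries to minimize their expectation over a convex set $\mathcal K\subset\mathbb R^d$. The most direct method is to minimize the average of the observed losses. Shalev-Shwartz, Shamir, Srebro and Sridharan [18] discovered that this method can overfit on problems that other algorithms solve easily. Feldman [10] showed that it can require $\Omega(d/\varepsilon)$ samples to reach accuracy $\varepsilon$. Burla and Livni [5] recently showed that a linear dependence on $d$ persists when the empirical minimizer is unique.

The best general upper bound is due to Carmon, Livni and Yehudayoff [6]. Suppose that $\mathcal K$ is the unit ball of a norm, and that linear functions on $\mathcal K$ have Rademacher complexity at most $\tau/\sqrt n$. For losses that are $L$-Lipschitz and bounded by $c$, they prove that
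$$O\Big(\frac{cd}{\varepsilon}\ln\frac L\varepsilon+\frac{L^2\tau^2}{\varepsilon^2}\Big)\tag{1.1}$$
samples suffice for every ERM. For $\ell_p$ norms and $L\approx c$, this matches Feldman's lower bound up to the logarithm.

Their proof uses a truncated Bregman divergence specifically to handle $L\gg c$, and in that regime no matching lower bound was known. Some dependence on $L$ is needed. With no Lipschitz bound, ERMs fail on the Euclidean disc at every sample size, although other algorithms learn on Euclidean balls from $\tilde O(c^2/\varepsilon^2)$ samples (see [10] for both facts). This leaves the question:

> *how far can each of the two occurrences of $L$ in (1.1) be reduced?*

### 1.1. Our contribution

We show that the worst-case sample complexity over norms with a given $2\le\tau\le\sqrt d$ is
$$\Theta\Big(\frac{cd}{\varepsilon}\ln\frac{2L}c+\frac{\min\{Lc\,\tau^2,\ c^2\tau\sqrt d\}}{\varepsilon^2}\Big).$$
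This is therefore the best bound that can be stated with the parameters of (1.1).

Individual norms behave differently, for reasons that the Rademacher complexity does not detect. For every norm, the right coefficient of $c/\varepsilon$ is a covering entropy that measures the boundary of $\mathcal K$ at resolution $c/L$. It grows like $d\ln(L/c)$ for the Euclidean ball, and like $d\ln\ln(L/c)$ for the cube and the cross-polytope. It is unbounded for every norm in dimension at least two, so no choice of norm lets ERMs do without a Lipschitz assumption.

The second term does not depend on $L$ at all for the Euclidean norm, or for any $\ell_p$ norm. This property is fragile. Distorting the Euclidean norm by a factor two can raise that term from $c^2/\varepsilon^2$ to $c^2\sqrt d/\varepsilon^2$.

## 2. Formal Setup and Main Result

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with unit ball $\mathcal K$ and dual norm $\|\cdot\|_\star$. An *instance* consists of a distribution $\mathcal D$ on a finite set $Z$ and convex $L$-Lipschitz functions $f_z:\mathbb R^d\to\mathbb R$ with $|f_z|\le c$ on $\mathcal K$. Subtracting $f_z(0)$ makes the range at most $L$, so we assume
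$$\lambda:=L/c\ge1.$$
For an i.i.d. sample $z_1,\dots,z_n$, put $F=\mathbb E_z f_z$ and $\hat F=\frac1n\sum_jf_{z_j}$. Fix a minimizer $x^\star$ of $F$ in $\mathcal K$. The *excess risk* of $x$ is $F(x)-F(x^\star)$.

Let $n_{\mathcal K}(\varepsilon,\delta)$ be the least $n_0$ with the following property. For every instance and every $n\ge n_0$, with probability at least $1-\delta$, all minimizers of $\hat F$ in $\mathcal K$ have excess risk at most $\varepsilon$.

The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants. Throughout, $0<\delta\le\frac14$ and $\varepsilon/c$ is smaller than a universal constant.

**Theorem 1.** *For the Euclidean unit ball $\mathcal B$,*
$$n_{\mathcal B}(\varepsilon,\delta)\asymp\frac{cd}{\varepsilon}\ln\frac{2L}c+\frac{c^2}{\varepsilon^2}\ln\frac1\delta .$$

All upper bounds in this paper extend to approximate ERMs, and all lower bounds hold for every way of breaking ties.

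### 2.1. General norms

Let $\mathcal K^+=(1+1/\lambda)\mathcal K$, and for $x\in\mathcal K^+$ let
$$M_x=\{u:\ x+u\in\mathcal K^+\text{ and }x-u\in\mathcal K^+\}.$$
We call $x+\frac12M_x$ the *Macbeath region* of $x$. Let $\mathsf{Mac}$ be the least number of such regions, with centers in $\mathcal K$, that cover $\mathcal K$. Define
$$H=H_{\mathcal K}(\lambda)=d+\ln\mathsf{Mac}.$$
Coverings of this kind are used in polytope approximation and in algorithms for the closest vector problem [2, 8, 17]. The regions are comparable to balls of constant radius in the Hilbert geometry of $\mathcal K^+$ [1].

**Theorem 2.** *For every norm and every $n$, there is an instance for which, with probability at least $\frac12$, the function $\hat F$ has a unique minimizer $\hat x$ and*
$$F(\hat x)-F(x^\star)\gtrsim c\min\{1,H/n\}.$$
*In particular, $n_{\mathcal K}(\varepsilon,\delta)\gtrsim cH/\varepsilon$. Moreover, $d+\ln\ln(16\lambda)\lesssim H\lesssim d\ln(2\lambda)$.*

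The matching upper bound involves two more parameters. Let $\sigma_j$ denote independent uniform signs. Let $\tau_{\mathcal K}$ be the least $\tau$ such that $\mathbb E\|\sum_{j\le m}\sigma_jg_j\|_\star\le\tau\sqrt m$ for all $m$ and all $g_j$ of dual norm at most one. By John's theorem, $\tau_{\mathcal K}\le\sqrt d$. Let $\kappa_{\mathcal K}$ be the least $\kappa\in[1,\infty]$ such that every finite sequence of vectors satisfies
$$\mathbb E\Big\|\sum_j(\|g_j\|_\star+\sigma_j)g_j\Big\|_\star\le\sum_j\|g_j\|_\star^2+\kappa.\tag{2.1}$$
The coefficient of the sum on the right is exactly one, which makes $\kappa_{\mathcal K}$ sensitive to small changes of the norm.

**Theorem 3.** *Let $V=\min\{\kappa_{\mathcal K},\ \lambda\tau_{\mathcal K}^2,\ \tau_{\mathcal K}\sqrt d\}$. For every instance, with probability at least $1-\delta$, all $x\in\mathcal K$ satisfy*
$$F(x)-F(x^\star)\le8\big(\hat F(x)-\hat F(x^\star)\big)+Cc\Big(\frac Hn+\sqrt{\frac{V+\ln(1/\delta)}n}\Big).$$

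Since $V\le d$ while $H$ tends to infinity with $L$, every norm has $n_{\mathcal K}\asymp cH/\varepsilon$ once $L$ is large enough. The next theorem shows that the last two entries in $V$ cannot be improved.

**Theorem 4.** *For $2\le t\le\sqrt d$,*
$$\sup_{\mathcal K:\ \tau_{\mathcal K}\le t}n_{\mathcal K}(\varepsilon,\delta)\asymp\frac{cd}{\varepsilon}\ln\frac{2L}c+\frac{\min\{Lct^2,\ c^2t\sqrt d\}}{\varepsilon^2}+\frac{c^2}{\varepsilon^2}\ln\frac1\delta .$$
*The middle term is a lower bound already for a norm within a factor $t$ of the Euclidean norm.*

**Corollary 5.** *For the $\ell_p$ ball, $n_{\mathcal K}(\varepsilon,\frac14)$ has the following order, with constants depending only on $p$.*

| norm | sample complexity |
|---|---|
| $p=1$ | $\frac{cd}\varepsilon\ln\ln\frac{16L}c+\frac{c^2\ln d}{\varepsilon^2}$ |
| $1<p\le2$ | $\frac{cd}\varepsilon\ln\frac{2L}c+\frac{c^2}{\varepsilon^2}$ |
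| $2<p<\infty$ | $\frac{cd}\varepsilon\ln\frac{2L}c+\frac{c^2d^{1-2/p}}{\varepsilon^2}$ |
| $p=\infty$ | $\frac{cd}\varepsilon\ln\ln\frac{16L}c+\frac{c^2d}{\varepsilon^2}$ |

We do not claim that $V$ is the right coefficient of $c^2/\varepsilon^2$ for each individual norm.

## 3. On the proof

We start from the decomposition of [6], which writes each loss as a truncated affine function plus a non-negative remainder.

The remainder accounts for $H$. A bounded convex function can be steep only near the boundary, and only in directions where $M_x$ is thin. Measured against $M_x$, its Lipschitz constant is a universal constant. This gives the upper bound.

For the lower bound, we show that every point lies in a cap whose volume is comparable to that of its Macbeath region. Counting volumes then gives $e^{\Omega(H)}$ points, each of which can be penalized without affecting the others. As in [10], a small sample leaves one of them unpenalized. A small perturbation reads the sample and steers the minimizer to that point.

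The affine part accounts for $V$. A steep subgradient at $x^\star$ must point outwards, or else the loss would exceed $c$. Optimality says that the average subgradient does not point outwards. So steep subgradients are rare, and this turns $L^2$ into $Lc$. On a round ball they are also nearly parallel, and (2.1) uses this to remove $L$ completely. Near the apex of a pyramid they are far from parallel, which gives the example in Theorem 4.

## 4. Preliminaries

From now on we rescale so that $c=1$ and $L=\lambda$. We write $P$ and $P_n$ for averages over $z\sim\mathcal D$ and over the sample, and $|\cdot|$ for volume or cardinality.

### 4.1. The truncated divergence

By [6, Proposition 3], there are $g_z\in\partial f_z(x^\star)$ whose mean $G$ satisfies $\langle G,x-x^\star\rangle\ge0$ on $\mathcal K$. Following [6, Section 6.1], put
$$\ell_z(x)=\max\{-2,\langle g_z,x-x^\star\rangle\},\qquad T_z(x)=f_z(x)-f_z(x^\star)-\ell_z(x).$$
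On $\mathcal K$ we have $|\ell_z|\le2$, $\ 0\le T_z\le4$ and $P\ell\ge0$.

Let $a_z=\|g_z\|_\star\le\lambda$. Maximizing $\langle g_z,x-x^\star\rangle\le2$ over $x\in\mathcal K$, and then using $\langle G,x^\star\rangle\le0$, gives
$$a_z\le2+\langle g_z,x^\star\rangle,\qquad Pa\le2.\tag{4.1}$$

### 4.2. Covering numbers and Macbeath regions

A subset of a ball of radius $r$ in a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2r/\eta)^d$. In the other direction,
$$\text{covering the unit sphere by balls of radius }\rho\text{ takes at least }(2\rho)^{1-d}\text{ balls.}\tag{4.2}$$
Indeed, the doubled balls cover the shell $1\le\|x\|\le1+\rho$, which has volume at least $2\rho|\mathcal K|$.

For $x\in\mathcal K$ we have $\lambda^{-1}\mathcal K\subseteq M_x\subseteq2\mathcal K$. Hence $\mathsf{Mac}\le(1+4\lambda)^d$, and $H\lesssim d\ln(2\lambda)$.

The first part of the next lemma is classical [9].

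**Lemma 6.** *Let $x\in\mathcal K$.*

1. *If $y\in x+\theta M_x$ with $0\le\theta<1$, then $(1-\theta)M_x\subseteq M_y\subseteq(1+\theta)M_x$.*
2. *$\mathsf{Mac}\ge\int_{\mathcal K}dy/|M_y|$.*
3. *If $f$ is convex, $\lambda$-Lipschitz, and bounded by one on $\mathcal K$, then on $\mathcal K\cap(x+\frac12M_x)$ it is $6$-Lipschitz for the norm with unit ball $M_x$.*

*Proof.* Write $y=x+\theta u$ with $u\in M_x$. If $m\in M_x$, then $y\pm(1-\theta)m\in x+M_x\subseteq\mathcal K^+$. If $m\in M_y$, then
$$x\pm\frac m{1+\theta}=\frac{(y\pm m)+\theta(x-u)}{1+\theta}\in\mathcal K^+.$$
This proves part 1. It follows that the integral of $1/|M_y|$ over one region is at most one, which gives part 2.

For part 3, note that $f\le2$ on $\mathcal K^+$. Let $y\in\mathcal K\cap(x+\frac12M_x)$, $g\in\partial f(y)$ and $m\in M_x$. Then $\langle g,m/2\rangle\le f(y+m/2)-f(y)\le3$. ∎

### 4.3. Probabilistic tools

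Besides symmetrization and McDiarmid's inequality, we use three standard facts.

- **Chernoff's bound.** For $A\subseteq Z$, with probability at least $1-e^{-s}$ we have $P(A)\le2P_n(A)+8s/n$.
- **Contraction [14].** If the $\phi_j$ are $\Lambda$-Lipschitz and $u_j,\pi$ are bounded functions of $x$, then
$$\mathbb E\sup_x\Big[\sum_j\sigma_j\phi_j(u_j(x))-\pi(x)\Big]\le\mathbb E\sup_x\Big[\Lambda\sum_j\sigma_ju_j(x)-\pi(x)\Big].$$
- **The pseudo-dimension bound [20, Sections 2.2 and 2.6].** If $U\subseteq\mathbb R^m$ is a subspace of dimension at most $d$ and $\phi:\mathbb R\to[-2,2]$ is monotone, then $\mathbb E\sup_{u\in U}\sum_j\sigma_j\phi(u_j)\lesssim\sqrt{dm}$.

We also need a form of Assouad's lemma [19]. Fix $k\ge1$ and $0<\mu\le1$, and put $\gamma=\min\{\frac12,\frac1{10}\sqrt{k/(\mu n)}\}$. For $\omega\in\{\pm1\}^k$, the distribution $\mathcal D_\omega$ returns the symbol $0$ with probability $1-\mu$. Otherwise it returns $(i,\sigma)$, where $i$ is uniform in $[k]$ and the sign $\sigma$ equals $\omega_i$ with probability $\frac{1+\gamma}2$.

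**Lemma 7.** *For every estimator of $\omega$ from $n$ samples, there is an $\omega$ for which it errs on at least $k/8$ coordinates with probability greater than $\frac13$.*

*Proof.* The laws of the sample under two vectors that differ in one coordinate have relative entropy at most $3n\mu\gamma^2/k\le0.03$. By Pinsker's inequality, their total variation distance is at most $\frac18$. For uniform $\omega$, the expected fraction of errors is thus at least $\frac7{16}$. So the fraction is at least $\frac18$ with probability at least $\frac5{14}$. ∎

## 5. The Euclidean norm

This section proves Theorem 1. Its three claims hold for every norm, and we reuse them in Section 6.

The first claim controls the remainder. Using a separate net for each level set avoids a factor $\ln(1/\varepsilon)$.

**Claim 8.** *With probability at least $1-\delta/2$, all $x\in\mathcal K$ satisfy*
$$PT(x)\le8P_nT(x)+C\,\frac{H+\ln(1/\delta)}n .$$

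*Proof.* Apply Lemma 6(3) to $f_z$ and to $\ell_z/2$. On the part of $\mathcal K$ in each region of an optimal cover, $T_z$ is $18$-Lipschitz for the norm of that region.

For $k\ge1$ let $r_k=2^{2-k}$. Taking a $(2^{-k}/18)$-net in each part gives a set $N_k\subset\mathcal K$ with
$$\ln|N_k|\le\ln\mathsf{Mac}+d\ln(19\cdot2^k)\le4kH.$$
For each $x\in\mathcal K$ there is $y\in N_k$ such that $|T_z(x)-T_z(y)|\le r_k/4$ for all $z$.

Apply Chernoff's bound to the sets $\{z:T_z(y)>3r_k/4\}$, for $y\in N_k$, with $s_k=5kH+\ln(2/\delta)$. By a union bound, with probability at least $1-\delta/2$, all $k$ and $x$ satisfy
$$P\big(T(x)>r_k\big)\le2P_n\big(T(x)>r_k/2\big)+8s_k/n.$$
Multiply by $r_k$ and sum over $k$. The claim follows because every $u\in[0,4]$ satisfies $u\le\sum_kr_k\mathbf 1[u>r_k]$ and $\sum_kr_k\mathbf 1[u>r_k/2]\le4u$. ∎

The second claim controls the affine part. Define
$$\Delta=\sup_{x\in\mathcal K}\Big(\tfrac12P\ell(x)-P_n\ell(x)\Big).$$
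Given a threshold $b>0$, call $z$ *light* if $a_z\le b$ and *heavy* otherwise. By (4.1), heavy points have probability at most $2/b$. Write $\ell=\ell'+\ell''$, where $\ell'$ is supported on the light points and $\ell''$ on the heavy ones. We abbreviate the subscript $z_j$ to $j$.

**Claim 9.** $\mathbb E\Delta\le56\sqrt{\kappa_{\mathcal K}/n}$.

*Proof.* Assume that $\kappa_{\mathcal K}$ is finite. Let $\theta=\sqrt{\kappa_{\mathcal K}/n}$ and $b=1/(4\theta)$. Put $\pi_z(x)=\theta a_z(a_z-\langle g_z,x\rangle)$ for light $z$, and $\pi_z=0$ for heavy $z$. By (4.1) and $\ell_z\ge-2$,
$$a_z-\langle g_z,x\rangle\le4+\big[\ell_z(x)-\langle g_z,x-x^\star\rangle\big].$$
The bracket is non-negative, and its mean is at most $P\ell(x)$. Hence $P\pi\le8\theta+\frac14P\ell$ on $\mathcal K$. It follows that
$$\tfrac12P\ell-P_n\ell\le16\theta+(P-P_n)\ell''+\big[(P-P_n)(\ell'-\pi)-(P+P_n)\pi\big].\tag{5.1}$$
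The expected supremum of the second term is at most $4\cdot2/b=32\theta$.

For the last term we symmetrize with an offset, as in [13]. Replace $P$ by the average over an independent copy of the sample. The offset is unchanged when a sample point is swapped with its copy. So the expected supremum is at most
$$\frac2n\,\mathbb E\sup_{x\in\mathcal K}\sum_{j\text{ light}}\big[\sigma_j(\ell_j(x)-\pi_j(x))-\pi_j(x)\big].$$
For light $j$, the function $\ell_j-\pi_j$ is a $2$-Lipschitz function of $\langle g_j,x\rangle$. By contraction, the last display is at most
$$\frac2n\,\mathbb E\Big[\Big\|\sum_{j\text{ light}}(2\sigma_j+\theta a_j)g_j\Big\|_\star-\theta\sum_{j\text{ light}}a_j^2\Big]\le\frac2n\cdot\frac{4\kappa_{\mathcal K}}\theta=8\theta.$$
The inequality is (2.1) for the vectors $\theta g_j/2$. The three terms of (5.1) add up to $56\theta$. ∎

The third claim builds the hard instance. Call a finite set $X\subset\mathcal K$ *$\alpha$-isolated* if every $x\in X$ has a convex $\lambda$-Lipschitz function $\varphi_x\ge0$ with
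$$\varphi_x\le1\text{ on }\mathcal K,\qquad\varphi_x(x)\ge\alpha,\qquad\varphi_x=0\text{ on }X\setminus\{x\}.$$
Taking maxima of such functions is Feldman's idea [10]. Encoding the sample in a linear term and decoding it by a convex link function is the idea of Burla and Livni [5]. The link below needs no additional coordinates, which lets it work in every body.

**Claim 10.** *If $X$ is $\alpha$-isolated and $|X|\ge2$, then for every $n$ there is an instance for which, with probability at least $\frac12$, the minimizer of $\hat F$ is unique and has excess risk at least $\frac\alpha{40}\min\{1,\frac{\ln|X|}n\}$.*

*Proof.* Let $k=\lfloor\log_8(|X|-1)\rfloor$ and $\mu=\min\{1,\frac{k+1}{2n}\}$. The distribution returns $0$ with probability $1-\mu$, and otherwise a uniform letter of $[2k+1]$. By Markov's inequality, with probability at least $\frac12$ the sample has at most $k$ non-zero entries. In that case, call its vector of letter counts its *pattern*. The number of patterns is $m=\binom{3k+1}k\le8^k\le|X|-1$.

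Put $v_0=0$ and $v_z=(k+2)^z$ for $z\ge1$. Distinct patterns give distinct values of $P_nv$. Number the patterns so that these values are $\bar v_1<\dots<\bar v_m$. Choose distinct points $x_0,x_1,\dots,x_m\in X$ and a linear functional $w$ with $w(x_1)<\dots<w(x_m)$.

Define affine functions $A_j(x)=\bar v_jw(x)-\beta_j$, where
$$\beta_1=0,\qquad\beta_{j+1}=\beta_j+(\bar v_{j+1}-\bar v_j)\frac{w(x_j)+w(x_{j+1})}2 .$$
The difference $A_{j+1}(x_i)-A_j(x_i)$ is positive for $j<i$ and negative for $j\ge i$. So $A_i$ is strictly the largest of these functions at $x_i$. For small $\zeta>0$, the convex function
$$\Phi(x)=\max_{1\le j\le m}\big(A_j(x)+\zeta\|x-x_j\|\big)$$
therefore satisfies $\Phi(x_i)=A_i(x_i)$ for all $i\ge1$. Also $\Phi(x)-\bar v_iw(x)\ge-\beta_i+\zeta\|x-x_i\|$. Thus $x_i$ is the unique minimizer of $\Phi-\bar v_iw$.

For $z\ge1$, let $h_z$ be the maximum of $\varphi_{x_i}$ over the patterns $i$ in which the letter $z$ does not occur. Let $h_0=0$. Define
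$$f_z=\tfrac12h_z+\eta(\Phi-v_zw).$$
For small $\eta>0$ this is a valid instance.

Suppose that the sample has pattern $i$. Then every observed $h_z$ vanishes at $x_i$, so $x_i$ is the unique minimizer of $\hat F=\frac12P_nh+\eta(\Phi-\bar v_iw)$. At least $k+1$ of the $2k+1$ letters do not occur in pattern $i$. Hence $Ph(x_i)\ge\mu\alpha/2$, whereas $Ph(x_0)=0$. For small $\eta$ we get $F(x_i)-F(x_0)\ge\mu\alpha/8$. Finally, $k+1\ge\log_8|X|$. ∎

### 5.1. Putting it together

*Upper bound.* Changing one sample point changes $\Delta$ by at most $4/n$. By McDiarmid's inequality, $\Delta\le\mathbb E\Delta+\sqrt{8\ln(2/\delta)/n}$ with probability at least $1-\delta/2$. Since $P\ell\ge0$, we have $P\ell\le4P\ell\le8P_n\ell+8\Delta$. Adding Claim 8 shows that, with probability at least $1-\delta$, all $x\in\mathcal K$ satisfy
$$F(x)-F(x^\star)\le8\big(\hat F(x)-\hat F(x^\star)\big)+8\,\mathbb E\Delta+C\Big(\frac Hn+\sqrt{\frac{\ln(1/\delta)}n}\Big).\tag{5.2}$$
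Here we assumed $\ln(1/\delta)\le n$, since otherwise (5.2) is trivial.

For the Euclidean norm, put $A=\sum_j\|g_j\|_2^2$. The left side of (2.1) is at most $\sqrt{A^2+A}\le A+\frac12$, so $\kappa_{\mathcal B}=1$. The upper bound in Theorem 1 follows from (5.2), Claim 9 and $H\lesssim d\ln(2\lambda)$.

*Lower bound.* Let $X$ be a maximal $\frac1{4\sqrt\lambda}$-separated subset of the unit sphere. By (4.2), $|X|\ge(2\sqrt\lambda)^{d-1}$. Distinct $x,y\in X$ have $\langle x,y\rangle\le1-\frac1{32\lambda}$. The functions
$$\varphi_x(y)=\big(\tfrac1{32}+\lambda(\langle x,y\rangle-1)\big)_+$$
show that $X$ is $\frac1{32}$-isolated. Claim 10 gives $n_{\mathcal B}\gtrsim d\ln(2\lambda)/\varepsilon$.

Finally, every norm satisfies
$$n_{\mathcal K}\gtrsim\ln(1/\delta)/\varepsilon^2.\tag{5.3}$$
To see this, take the losses $z\langle g,x\rangle$, where $\|g\|_\star=1$ and $z$ is a sign with mean $\pm2\varepsilon$. An $\varepsilon$-optimal point reveals the sign of the mean, so (5.3) is the usual lower bound for testing a coin [19]. This proves Theorem 1. ∎

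## 6. General norms

### 6.1. The affine part

**Claim 11.** $\mathbb E\Delta\lesssim\sqrt{\min\{\lambda\tau_{\mathcal K}^2,\ \tau_{\mathcal K}\sqrt d\}/n}$.

*Proof.* Since $P\ell\ge0$, we have $\Delta\le\sup(P-P_n)\ell'+\sup(P-P_n)\ell''$ for any threshold $b$.

Given the sample, let $\xi_j\in\{0,1\}$ be independent, with mean $a_j/b$ for light $j$ and mean zero for heavy $j$. By (4.1), $\mathbb E\sum_j\xi_j\le2n/b$. Symmetrization, contraction and Jensen's inequality give
$$\mathbb E\sup(P-P_n)\ell'\le\frac2n\mathbb E\Big\|\sum_{j\text{ light}}\sigma_jg_j\Big\|_\star\le\frac{2b}n\mathbb E\Big\|\sum_{j:\ \xi_j=1}\sigma_j\frac{g_j}{a_j}\Big\|_\star\le2\tau_{\mathcal K}\sqrt{\frac{2b}n}.$$
If $b=\lambda$ there are no heavy points, and we get the first bound.

In general, the expected number of heavy sample points is at most $2n/b$. Symmetrization and the pseudo-dimension bound give $\mathbb E\sup(P-P_n)\ell''\lesssim\sqrt{d/(bn)}$. The choice $b=\sqrt d/\tau_{\mathcal K}$ gives the second bound. ∎

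### 6.2. Isolated sets in every body

**Proposition 12.** *There is a universal $\alpha>0$ such that every unit ball contains an $\alpha$-isolated set $X$ with $\ln|X|\gtrsim H$.*

We first compare Macbeath regions with caps. This is a version of the Milman–Pajor inequality [16], and the proof adapts the entropy argument of [12].

**Claim 13.** *For every $x\in\mathcal K$ there is $g_x$ such that $\max_{y\in\mathcal K^+}\langle g_x,y-x\rangle=1$ and*
$$\big|\{y\in\mathcal K^+:\langle g_x,y-x\rangle\ge-3\}\big|\le8^d|M_x|.$$

*Proof.* Since $x$ is interior to $\mathcal K^+$, the function $\xi\mapsto\int_{\mathcal K^+}e^{\langle\xi,y-x\rangle}dy$ attains its minimum $I$ at some $\xi$. Its gradient vanishes there, so the density $\rho(y)=e^{\langle\xi,y-x\rangle}/I$ on $\mathcal K^+$ has mean $x$.

Let $W$ be the midpoint of two independent samples from $\rho$. It has mean $x$, and its density is $\psi(y)=2^d\int\rho(y+u)\rho(y-u)\,du$. Convolution preserves log-concavity, so $\psi$ is log-concave. Jensen's inequality and the non-negativity of relative entropy give
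$$\ln\frac{2^d|M_x|}{I^2}=\ln\psi(x)\ge\mathbb E\ln\psi(W)\ge\mathbb E\ln\rho(W)=-\ln I.$$
Thus $I\le2^d|M_x|$.

Let $g_x$ be the positive multiple of $\xi$ with the required normalization, using any direction if $\xi=0$. The cap $\{y\in\mathcal K^+:\langle g_x,y-x\rangle\ge0\}$ has volume at most $I$. The cap in the claim is mapped into this one by the homothety of ratio $\frac14$ about a maximizer of $g_x$ in $\mathcal K^+$. ∎

**Claim 14.** *There is a $\frac12$-isolated set of size at least $\mathsf{Mac}/(3\cdot80^d\log_2(4\lambda))$.*

*Proof.* Let $Y\subset\mathcal K$ be a maximal set for which the bodies $x+\frac15M_x$, $x\in Y$, are disjoint. For any $y\in\mathcal K$, the body $y+\frac15M_y$ meets one of them. Applying Lemma 6(1) twice at a common point gives $\frac45M_y\subseteq\frac65M_x$. So $y-x\in\frac15M_x+\frac15M_y\subseteq\frac12M_x$. Hence $|Y|\ge\mathsf{Mac}$.

The numbers $(|M_x|/|\mathcal K|)^{1/d}$ lie in $[1/\lambda,2]$. So there is $Y'\subseteq Y$, of size at least $|Y|/\log_2(4\lambda)$, on which they differ by at most a factor two. For $x\in Y'$ let
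$$\varphi_x(y)=\tfrac12\big(1+\langle g_x,y-x\rangle\big)_+.\tag{6.1}$$
This function is at most one on $\mathcal K$, and $\varphi_x(x)=\frac12$. It is $\lambda$-Lipschitz because $x+\lambda^{-1}\mathcal K\subseteq\mathcal K^+$.

Draw an arc from $x$ to $y\in Y'\setminus\{x\}$ if $\varphi_x(y)>0$. In that case every $u\in M_y$ satisfies
$$\langle g_x,y+u-x\rangle=2\langle g_x,y-x\rangle-\langle g_x,y-u-x\rangle\ge-3.$$
So $y+\frac15M_y$ lies in the cap of Claim 13. These bodies are disjoint, and each has volume at least $10^{-d}|M_x|$. All out-degrees are therefore at most $80^d$. By Turán's theorem, some subset of size at least $|Y'|/(2\cdot80^d+1)$ spans no arc, and this subset is isolated. ∎

The next two claims compensate for the two factors lost in Claim 14.

**Claim 15.** *For a universal $0<\alpha\le\frac12$, there is an $\alpha$-isolated set of size at least $e^{d/16}$.*

*Proof.* Milman's quotient of subspace theorem [15] provides a universal $C_0\ge1$, a subspace $E$, and a linear map $Q:E\to\mathbb R^m$ with $m\ge d/2$, such that
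$$\mathcal B^m\subseteq Q(\mathcal K\cap E)\subseteq C_0\mathcal B^m.$$
Here $\mathcal B^m$ is the Euclidean unit ball. A spherical cap $\{\langle u,\cdot\rangle>\frac12\}$ has measure at most $e^{-m/8}$. So there are at least $e^{m/8}$ unit vectors $u_i$ with pairwise inner products at most $\frac12$.

Pick $x_i\in\mathcal K\cap E$ with $Qx_i=u_i$. By the Hahn–Banach theorem, $\langle u_i,Q\,\cdot\rangle/C_0$ extends to a functional $\phi_i$ on $\mathbb R^d$ of norm at most one. Take $\alpha=1/(2C_0)$ and $\varphi_{x_i}=(\phi_i-\alpha)_+$. ∎

**Claim 16.** *There is a $\frac12$-isolated set of size $\gtrsim\ln(4\lambda)$.*

*Proof.* We may assume $\lambda\ge16$. A norm-preserving extension of $g_x$ from a subspace changes neither the Lipschitz constant of (6.1) nor its maximum on the unit ball. So we may apply Claim 14 to a central planar section of $\mathcal K$. It then suffices to prove $\mathsf{Mac}\gtrsim\ln^2\lambda$ for $d=2$. The computation follows Bárány and Larman [4].

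Choose linear coordinates in which $(0,1)\in\mathcal K^+\subseteq\{y_2\le1\}$. For $0<s,r\le\frac12$, let $l(s)$ be the length of the horizontal chord of $\mathcal K^+$ at height $1-s$. Let $y=y(s,r)$ be the point of this chord at distance $r\,l(s)$ from its left end.

The body $M_y$ lies in the strip $|u_2|\le s$. By symmetry and convexity its longest horizontal chord is the central one, which has length $2r\,l(s)$. So $|M_y|\le4sr\,l(s)$.

One minus the gauge of $\mathcal K^+$ is concave and non-negative on the chord, and it equals $s$ at $(0,1-s)$. Its value at $y$ is therefore at least $sr$. In particular, $y\in\mathcal K$ when $sr\ge1/\lambda$. The area element is $l(s)\,ds\,dr$, so Lemma 6(2) gives
$$\mathsf{Mac}\ge\iint_{[\lambda^{-1/2},\,1/2]^2}\frac{ds\,dr}{4sr}=\frac14\ln^2\frac{\sqrt\lambda}2 .\qquad∎$$

*Proof of Proposition 12.* Take $\alpha$ from Claim 15, and let $X$ be a largest $\alpha$-isolated set. By Claim 14,
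$$H\le\ln|X|+Cd+\ln\log_2(4\lambda).$$
By Claim 16, the last term is at most $\ln|X|+C$. By Claim 15, $d\le16\ln|X|$. ∎

### 6.3. A truncated pyramid

For $2\le t\le\sqrt d$ and $x=(x_0,u)\in\mathbb R\times\mathbb R^{d-1}$, define
$$\|x\|=\max\Big\{|x_0|+\|u\|_\infty,\ \frac{\sqrt2}t\|x\|_2\Big\}.$$
Then $\frac{\sqrt2}t\|x\|_2\le\|x\|\le\sqrt2\|x\|_2$, and so $\tau_{\mathcal K}\le t$.

**Claim 17.** *For this norm, $n_{\mathcal K}\gtrsim\min\{\lambda t^2,t\sqrt d\}/\varepsilon^2$.*

*Proof.* Let $s=\min\{\lambda,\sqrt d/t\}\ge1$. The goal is $n_{\mathcal K}\gtrsim t^2s/\varepsilon^2$. If $s>1/(100\varepsilon)$, then $t^2s/\varepsilon^2\le100d/\varepsilon$, and Claims 10 and 15 suffice. So assume $s\le1/(100\varepsilon)$.

Let $k=\lfloor t^2s^2/4\rfloor$, so that $1\le k\le d-1$. Let $\mu=1/(1+s)$. Use the coordinates $h=s(1-x_0)$ and $v_i=su_i$. On $\mathcal K$ they satisfy $|v_i|\le h\le2s$. The losses
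$$f_0=\frac h{2s},\qquad f_{(i,\sigma)}=\frac12(2-h-\sigma v_i)_+$$
are convex and $\lambda$-Lipschitz, and they map $\mathcal K$ into $[0,1]$.

Consider the distribution $\mathcal D_\omega$ of Lemma 7, and put $w_i=\omega_iv_i$. Since $(1-\mu)/s=\mu$,
$$F=\frac\mu{2k}\sum_{i=1}^k\Big[\frac{1+\gamma}2\max\{h,2-w_i\}+\frac{1-\gamma}2\max\{h,2+w_i\}\Big].$$
The $i$-th bracket is always at least $2-\gamma w_i$. As $h\ge w_i$, it is also at least $1-\gamma+w_i$. Hence it is at least $2-\gamma$ everywhere on $\mathcal K$, and at least $2$ when $w_i\le0$.

Now take the point with $h=1$, with $v_i=\omega_i$ for $i\le k$, and with $v_i=0$ for $i>k$. It lies in $\mathcal K$, because $|x_0|+\|u\|_\infty=1$ and $\|x\|_2^2\le1+k/s^2\le t^2/2$. At this point every bracket equals $2-\gamma$.

Regard the signs of $v_1,\dots,v_k$ at the output of an ERM as an estimator of $\omega$. By Lemma 7, for some $\omega$, with probability greater than $\frac13$ the excess risk is at least
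$$\frac{\mu\gamma}{16}=\min\Big\{\frac\mu{32},\ \frac1{160}\sqrt{\frac{\mu k}n}\Big\}.$$
Since $\mu\ge50\varepsilon$, success requires $n\gtrsim\mu k/\varepsilon^2\gtrsim t^2s/\varepsilon^2$. ∎

### 6.4. Putting it together

The risk bound in Theorem 2 follows from Proposition 12 and Claim 10. The upper estimate on $H$ was shown in Section 4.2. For the lower estimate, Lemma 6(3) shows that points of a $\frac12$-isolated set in a common region are $\frac1{12}$-separated in the norm of that region. Such a set therefore has at most $13^d\,\mathsf{Mac}$ points. Claim 16 and $H\ge d$ now give $H\gtrsim d+\ln\ln(16\lambda)$.

Theorem 3 follows from (5.2) and Claims 9 and 11.

The upper bound in Theorem 4 follows from Theorem 3. For the lower bound, the Euclidean ball has $\tau_{\mathcal B}=1$ and supplies the first and third terms. Claim 17 supplies the second. ∎

## Appendix A. The $\ell_p$ norms

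We prove Corollary 5. By Theorems 2 and 3, it suffices to compute $H$, to bound $\kappa_{\mathcal K}$ from above, and to show that the second term is necessary. Let $q$ be the exponent dual to $p$.

### A.1. The first term

Since $H\ge d$, factors of $C^d$ in $\mathsf{Mac}$ do not matter.

*The case $1<p<\infty$.* Let $r=\max\{p,q\}$. If $\|y\|=1$ and $u\in M_y$, Clarkson's inequalities [7] give $1+\|u\|^r\le(1+1/\lambda)^r$. Hence $\|u\|\le2\lambda^{-1/r}$. By Lemma 6(1), every region that meets the unit sphere lies in a ball of this radius. By (4.2), $\mathsf{Mac}\ge(\lambda^{1/r}/4)^{d-1}$.

*The case $p=\infty$* (compare [8]). Here $M_x$ is a box with half-widths $1+1/\lambda-|x_i|$. Dividing each coordinate dyadically by this quantity gives $\mathsf{Mac}\le(C\ln(2\lambda))^d$. Lemma 6(2) gives $\mathsf{Mac}\ge(\ln(1+\lambda))^d$.

*The case $p=1$, upper bound.* At the cost of a factor $2^d$, consider only $x\ge0$. Put $x_0=1-\sum_{i\ge1}x_i$, $\ u_0=-\sum_{i\ge1}u_i$ and $\eta=\frac1{2\lambda(d+1)}$. Suppose that $|u_i|\le x_i+\eta$ for $0\le i\le d$. Then the $d+1$ coordinates of $x\pm u$ are at least $-\eta$ and sum to one, so $u\in M_x$.

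Consequently, the points that share the integers $k_i=\lfloor\log_{3/2}(1+x_i/\eta)\rfloor$, $0\le i\le d$, lie in the region of any one of them. By concavity, $\sum_ik_i\le(d+1)\log_{3/2}(1+2\lambda)$. There are at most $(C\ln(2\lambda))^{d+1}$ such non-negative integer vectors.

*The case $p=1$, lower bound.* Consider the points $y\ge0$ with $y_1,\dots,y_{d-1}\le\frac1{2d}$ and $1-\frac1{2\lambda}\le\|y\|_1\le1$. Every $u\in M_y$ satisfies $|\sum_iu_i|\le2/\lambda$ and $\sum_i(|u_i|-y_i)_+\le2/\lambda$. Therefore
$$|M_y|\le\frac4\lambda\int_{\mathbb R^{d-1}}e^{2d-d\lambda\sum_{i<d}(|u_i|-y_i)_+}\,du\le\frac{C^d}\lambda\prod_{i<d}\Big(y_i+\frac1{d\lambda}\Big).$$
Lemma 6(2) gives $\mathsf{Mac}\ge C^{-d}(\ln(1+\lambda/2))^{d-1}$.

### A.2. The second term

Write $a_j=\|g_j\|_\star$, $\ A=\sum_ja_j^2$ and $S=\sum_j(a_j+\sigma_j)g_j$. We may assume that all $g_j$ are non-zero.

*The cases $p=1$ and $p=\infty$.* For a vertex $e$ of $\mathcal K$, let $s_j=a_j-\langle g_j,e\rangle\in[0,2a_j]$. Then $\langle S,e\rangle=A+\sum_j\sigma_ja_j+Y_e$, where $Y_e=-\sum_j(a_j+\sigma_j)s_j$. We have
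$$\mathbb E\exp(Y_e)\le\exp\sum_j(s_j^2/2-a_js_j)\le1.$$
So $\mathbb E\max_eY_e$ is at most the logarithm of the number of vertices. This gives $\kappa_{\mathcal K}\le\ln(2d)$ for $p=1$, and $\kappa_{\mathcal K}\le d$ for $p=\infty$.

*The case $1<p\le2$.* For $q\ge2$ we have [3]
$$\tfrac12\big(\|u+v\|_q^2+\|u-v\|_q^2\big)\le\|u\|_q^2+(q-1)\|v\|_q^2.\tag{A.1}$$
Iterating gives $\mathbb E\|S\|_q^2\le A^2+(q-1)A$, so $\kappa_{\mathcal K}\le q$.

*The case $2<p<\infty$.* Now (A.1) is reversed [3], which means that $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex. Let $\phi=\sum_ja_jg_j/A$ and $\eta=1-\|\phi\|_q$. Applying strong convexity to the unit vectors $g_j/a_j$ with weights $a_j^2/A$ gives
$$\sum_j\|g_j-a_j\phi\|_q^2\le2(p-1)A\eta.$$
Write $S=(A+\sum_j\sigma_ja_j)\phi+\sum_j\sigma_j(g_j-a_j\phi)$. Comparing $\|\cdot\|_q$ with $\|\cdot\|_2$ in the last sum,
$$\mathbb E\|S\|_q\le(A+\tfrac12)(1-\eta)+d^{1/2-1/p}\sqrt{2(p-1)A\eta}\le A+p\,d^{1-2/p}.$$

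*Lower bounds.* These are the standard bounds for linear losses. For $1<p\le2$, use (5.3).

For $p=1$, take $f_z(x)=\langle z,x\rangle$, where $z$ has independent sign coordinates. One unknown coordinate has mean $4\varepsilon$ and the others have mean zero. An $\varepsilon$-optimal point identifies that coordinate. Fano's inequality [11], together with (5.3) for bounded $d$, gives $n_{\mathcal K}\gtrsim(\ln d)/\varepsilon^2$.

For $2<p\le\infty$, use Lemma 7 with $k=d$, $\ \mu=1$ and $f_{(i,\sigma)}(x)=-\sigma x_i$. A point of $\mathcal K$ with at least $d/8$ wrong signs has $\langle\omega,x\rangle\le(7d/8)^{1/q}$, while the optimum is $d^{1/q}$. Its excess risk is thus $\gtrsim\gamma d^{-1/p}$. So either $n_{\mathcal K}\gtrsim d^{1-2/p}/\varepsilon^2$, or $d^{-1/p}\lesssim\varepsilon$. In the latter case $d^{1-2/p}/\varepsilon^2\lesssim d$, and Theorem 2 gives the bound. ∎
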